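# An Exact Convergence Theorem for Delayed Almost Supermartingales and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract—** A delayed almost supermartingale is a non-negative process that satisfies the Robbins–Siegmund inequality with the current value $X_t$ replaced by an earlier value $X_{t-d_t}$. We determine which delays preserve convergence. For an arbitrary adapted delay process, bounded or not, we identify an explicit event on which the Robbins–Siegmund theorem remains valid. We also construct a single delayed supermartingale that diverges almost surely outside this event. We evaluate the criterion for independent identically distributed delays and for finite Markov chains with positive transition probabilities. In the independent case it is arithmetic, and it is not monotone in how early the delays are announced. We also show that temporal difference learning with stale overwrites can converge to the wrong point under martingale difference noise.

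## I. INTRODUCTION

Convergence proofs in stochastic approximation and reinforcement learning often reduce to a one-step inequality for a non-negative error. The standard tool for such inequalities is due to Robbins and Siegmund [1]. Let $\{\mathcal F_t\}_{t\ge0}$ be a filtration on $(\Omega,\mathcal F,\mathbb P)$ and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Theorem 1 (Robbins–Siegmund)** *Let $X_t,\beta_t,Y_t,Z_t$ be adapted $\mathbb R_+$-valued processes with*
$$\mathbb E_t[X_{t+1}]\le(1+\beta_t)X_t+Y_t-Z_t. \tag{1}$$
*Then, almost surely on $\Omega_0=\{\sum_t\beta_t<\infty\}\cap\{\sum_tY_t<\infty\}$, the process $X_t$ has a finite limit and $\sum_tZ_t<\infty$.*

In an asynchronous computation, a new iterate may be built from an old one. Mahajan, Niculescu, and Vidyasagar [2] introduced *delayed almost supermartingales*, in which $X_t$ on the right of (1) becomes $X_{t-d_t}$ for a bounded adapted delay $d_t$. They gave sufficient conditions for convergence in terms of infinite products of matrices; see also [3]. Related work includes MacQueen's autoregressive martingales with constant coefficients [4], the deterministic delayed inequalities of [5], and the analysis in [6] of unbounded delays that are independent of the algorithm's random choices.

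We ask for the exact answer: *for which adapted delays does Theorem 1 remain true?* To our knowledge, this question has not been considered before.

Regard time $t-d_t$ as the parent of time $t+1$, and say that $t$ *survives* if all sufficiently late times descend from it. Let $u_t$ and $v_t$ be the conditional probabilities that $t$ survives, evaluated just before and just after the step that produces $X_t$. We show that Theorem 1 remains true exactly on the event
$$\liminf_{t\to\infty}u_t>0\qquad\text{and}\qquad\sum_t(v_t-u_t)^2<\infty .$$
Thus no late value may be nearly certain to be discarded, and the step that produces a value must reveal little about whether it will be kept.

Several of our ideas have precedents. Trees generated by independent lags are studied in [7], [8]. Following one line of descent under a tilted law is the spine method [9], and our filtration along that line is of the kind used for honest times [10]. Our normalizing process is a Kelly bet [11]. The square-summability condition is an analogue of Kakutani's criterion [12] and its extension to filtrations [13].

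Sec. II lists the martingale facts that we use. Sec. III contains the main theorems. Sec. IV applies them to independent delays, Markov delays, and temporal difference learning.

## II. REVIEW OF SOME MARTINGALE RESULTS

Besides Theorem 1, we need three classical facts.

**(P1)** If $A\in\sigma(\bigcup_t\mathcal F_t)$, then $\mathbb P(A\mid\mathcal F_t)\to\mathbb 1_A$ almost surely.

**(P2)** If $W_t$ is adapted and $[0,1]$-valued, then the events $\{\sum_tW_t<\infty\}$ and $\{\sum_t\mathbb E_{t-1}[W_t]<\infty\}$ coincide almost surely.

**(P3)** If $R_t$ is an integrable non-negative supermartingale, then $\sum_t(R_{t+1}-R_t)^2<\infty$ almost surely.

Property (P1) is Lévy's zero-one law and (P2) is the conditional Borel–Cantelli lemma; see [14, Ch. VII]. Austin [15] proved the conclusion of (P3) for $L^1$-bounded martingales. The stated version follows from the Doob decomposition, whose martingale part is non-negative and whose increasing part has a finite limit.

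## III. AN EXACT CONVERGENCE THEOREM FOR DELAYED ALMOST SUPERMARTINGALES

Let $d_t\in\{0,1,2,\dots\}$ and $\beta_t,Y_t,Z_t\in\mathbb R_+$ be adapted to $\{\mathcal F_t\}$. Fix σ-algebras $\mathcal G_t$ with $\mathcal F_{t-1}\subseteq\mathcal G_t\subseteq\mathcal F_t$. They describe the information on which $X_t$ may depend. The main case is $\mathcal G_t=\mathcal F_t$, while a smaller $\mathcal G_t$ allows $d_t$ to be drawn after $X_t$.

A *delayed almost supermartingale* is an $\mathbb R_+$-valued, $\{\mathcal G_t\}$-adapted process that satisfies
$$\mathbb E_t[X_{t+1}]\le(1+\beta_t)X_{t-d_t}+Y_t-Z_t,\qquad t\ge0, \tag{2}$$
where $X_s=X_0$ for $s<0$. The set $\Omega_0$ is defined as in Theorem 1.

**Remark 1** Since $d_t$ is adapted, $\mathbb E_t[X_{t-d_t}]=X_{t-d_t}$. Hence (2), applied to each component, includes the definition in [2, Sec. IV-B]. We do not treat the autoregressive inequality whose right-hand side is a weighted average of several past values.

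### A. Surviving times

For $t\ge1$, the *parent* of $t$ is
$$\pi(t)=\max\{t-1-d_{t-1},\,0\},$$
and $t$ is a *child* of $\pi(t)$. The *ancestors* of $t$ are $t,\pi(t),\pi(\pi(t)),\dots,0$. This list is $\mathcal F_{t-1}$-measurable. We write $s\preceq t$ if $s$ is an ancestor of $t$. Time $t$ *survives* on the event
$$S_t=\{t\preceq n\text{ for all sufficiently large }n\}.$$

Ancestors of a surviving time survive. Of two surviving times, the smaller is an ancestor of the larger. We can therefore list the surviving times as $0=\tau_0<\tau_1<\cdots$, with $\pi(\tau_{k+1})=\tau_k$. If the list ends, the remaining $\tau_k$ are set to $\infty$, and a process evaluated at an infinite $\tau_k$ is read as $0$.

For $t\ge1$, define
$$u_t=\mathbb P(S_t\mid\mathcal F_{t-1}),\qquad v_t=\mathbb P(S_t\mid\mathcal G_t),\qquad b_t=v_t/u_t, \tag{3}$$
with $b_t=1$ when $u_t=0$. Then $\mathbb E_{t-1}[b_t]=1$ and $v_t=u_tb_t$ almost surely. Define
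$$L_0=1,\qquad L_t=b_tL_{\pi(t)}. \tag{4}$$
This process is a delayed martingale: $\mathbb E_t[L_{t+1}]=L_{t-d_t}$. Both $u_t$ and $v_t$ are almost surely positive on $S_t$, so $L$ is almost surely positive at all surviving times. We read $1/L_t$ as $0$ when $L_t=0$.

Let $\mathcal H_k$ be the σ-algebra of events $A\in\mathcal F$ such that, for each finite $t\ge1$, there is an $A_t\in\mathcal F_{t-1}$ with
$$A\cap\{\tau_{k+1}=t\}=A_t\cap\{\tau_{k+1}=t\}.$$
It records $\tau_{k+1}$ and the information available just before that time. The first lemma shows that, along the surviving times, the law of each step is tilted by $b_t$.

**Lemma 1** *The family $\{\mathcal H_k\}_{k\ge0}$ is a filtration. If $F_t\ge0$ is $\{\mathcal G_t\}$-adapted, then $F_{\tau_k}$ is $\mathcal H_k$-measurable and*
$$\mathbb E[F_{\tau_{k+1}}\mid\mathcal H_k]=\mathbb E_{t-1}[b_tF_t]\quad\text{on }\{\tau_{k+1}=t\},\ t<\infty. \tag{5}$$

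PROOF Let $A\in\mathcal H_k$. On $\{\tau_{k+2}=t\}$, the event $A$ agrees with $\bigcup_{1\le s<t}(A_s\cap\{\pi(t)=s\})\in\mathcal F_{t-1}$. Hence $A\in\mathcal H_{k+1}$. On $\{\tau_{k+1}=t\}$, we have $F_{\tau_k}=F_{\pi(t)}$, and the latter is $\mathcal F_{t-1}$-measurable. Hence $F_{\tau_k}$ is $\mathcal H_k$-measurable.

To prove (5), let $B\in\mathcal F_{t-1}$ be the event that $A_t$ occurs and $t$ has exactly $k+1$ ancestors other than itself. Then $A\cap\{\tau_{k+1}=t\}=B\cap S_t$, and
$$\mathbb E[\mathbb 1_B\mathbb 1_{S_t}F_t]\overset{(a)}=\mathbb E[\mathbb 1_Bu_tb_tF_t]\overset{(b)}=\mathbb E\big[\mathbb 1_Bu_t\mathbb E_{t-1}[b_tF_t]\big]\overset{(c)}=\mathbb E\big[\mathbb 1_B\mathbb 1_{S_t}\mathbb E_{t-1}[b_tF_t]\big].$$
Here (a) conditions on $\mathcal G_t$, (b) conditions on $\mathcal F_{t-1}$, and (c) uses the definition of $u_t$. ∎

The second lemma transfers conclusions from the surviving times to all times. Define
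$$\Omega_u=\{\liminf_tu_t>0\},\qquad\Omega_v=\{\liminf_tv_t>0\}.$$

**Lemma 2** *Let $F_t$ be real-valued and $\{\mathcal G_t\}$-adapted. The following hold almost surely.*

1) *On $\Omega_u\cup\Omega_v$, all $\tau_k$ are finite and $\pi(t)\to\infty$.*
2) *On $\Omega_v$, the sequences $\{F_t\}_t$ and $\{F_{\tau_k}\}_k$ have the same $\limsup$ and the same $\liminf$.*
3) *If $F\ge0$, then on $\Omega_v$, $\sum_kF_{\tau_k}<\infty$ implies $\sum_tF_t<\infty$.*

PROOF Take any events $C_t\in\mathcal G_t$ and let $A^T=\bigcup_{s\ge T}(C_s\cap S_s)$. For $t\ge T$,
$$\mathbb P(A^T\mid\mathcal G_t)\ge v_t\mathbb 1_{C_t}.$$
By (P1), the left side tends to $\mathbb 1_{A^T}$. So, almost surely on $\Omega_v$, if $C_t$ occurs infinitely often, then it occurs at infinitely many surviving times.

The choice $C_t=\Omega$ shows that all $\tau_k$ are finite on $\Omega_v$. For this choice we also have $\mathbb P(A^T\mid\mathcal F_{t-1})\ge u_t$, which gives the same conclusion on $\Omega_u$. If $\tau_k$ is finite, then $\pi(t)\ge\tau_k$ for all large $t$. This proves 1). The choices $C_t=\{F_t>q\}$ and $C_t=\{F_t<q\}$, for rational $q$, prove 2).

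For 3), define the $\{\mathcal G_t\}$-adapted process $G_t=\sum_{s\preceq t}F_s$. Note that $G_{\tau_k}=\sum_{j\le k}F_{\tau_j}$ when $\tau_k$ is finite. Hence, for every positive integer $N$,
$$\mathbb E\Big[\sum_{t\ge1}v_tF_t\mathbb 1\{G_t\le N\}\Big]=\mathbb E\Big[\sum_{t\ge1}\mathbb 1_{S_t}F_t\mathbb 1\{G_t\le N\}\Big]\le N.$$
So the series on the left is almost surely finite for all $N$. On $\Omega_v\cap\{\sum_kF_{\tau_k}<\infty\}$, part 2) shows that $G_t$ is bounded. Choosing $N\ge\sup_tG_t$ gives $\sum_tv_tF_t<\infty$, and therefore $\sum_tF_t<\infty$. ∎

### B. Main results

We first show that, on $\Omega_v$, the single process $L$ controls the growth of every solution of (2).

**Theorem 2** *Suppose $X_t$ satisfies (2). Then, almost surely on $\Omega_0\cap\Omega_v$:*

1) *$L_t$ tends to a limit $L_\infty\in(0,\infty]$.*
2) *$X_t/L_t$ has a finite limit.*
3) *If $L_\infty<\infty$, then $\sum_tZ_t<\infty$.*

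PROOF Define $R_k=1/L_{\tau_k}$ and $M_k=X_{\tau_k}R_k$. Let $\hat\beta_k,\hat Y_k,\hat Z_k$ be the values of $\beta,Y,Z$ at time $\tau_{k+1}-1$, or $0$ if $\tau_{k+1}=\infty$. All these variables are $\mathcal H_k$-measurable. On $\{\tau_{k+1}=t\}$,
$$\begin{aligned}
\mathbb E[M_{k+1}\mid\mathcal H_k]&\overset{(a)}=\mathbb E_{t-1}[b_tX_t/L_t]\overset{(b)}\le\mathbb E_{t-1}[X_t]/L_{\pi(t)}\\
&\overset{(c)}\le(1+\hat\beta_k)M_k+R_k\hat Y_k-R_k\hat Z_k,
\end{aligned} \tag{6}$$
where (a) is (5), (b) uses (4), and (c) uses (2) and $\pi(t)=\tau_k$. The resulting bound also holds on $\{\tau_{k+1}=\infty\}$, where $M_{k+1}=0$.

The constant process $X\equiv1$ satisfies (2) with $\beta=Y=Z=0$. So (6) shows that
$$\{R_k\}\text{ is a non-negative }\{\mathcal H_k\}\text{-supermartingale with }R_0=1. \tag{7}$$
In particular, $R_k$ almost surely has a finite limit $R_\infty$. Consequently $\sum_k\hat\beta_k$ and $\sum_kR_k\hat Y_k$ are finite on $\Omega_0$. By Theorem 1, almost surely on $\Omega_0$, the process $M_k$ has a finite limit and $\sum_kR_k\hat Z_k<\infty$.

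Statements 1) and 2) now follow from Lemma 2, applied to $L_t$ and $X_t/L_t$. If $L_\infty<\infty$, then $R_\infty>0$, so $\sum_k\hat Z_k<\infty$. Part 3) of Lemma 2, with $F_0=0$ and $F_t=Z_{t-1}$, gives statement 3). ∎

We can now identify the exact convergence set. It depends only on the delays and the filtrations.

**Theorem 3** *For an arbitrary adapted delay process, define*
$$\Omega_*=\Big\{\liminf_{t\to\infty}u_t>0\Big\}\cap\Big\{\sum_{t\ge1}(v_t-u_t)^2<\infty\Big\}. \tag{8}$$

1) *If $X_t$ satisfies (2), then almost surely on $\Omega_0\cap\Omega_*$, the process $X_t$ has a finite limit and $\sum_tZ_t<\infty$.*
2) *There is an integrable process $X^*_t$ satisfying (2) with $\beta=Y=Z=0$ that, almost surely outside $\Omega_*$, has no finite limit.*

PROOF *Part 1).* Clearly $\Omega_*\subseteq\Omega_v$. By Theorem 2, it suffices to show that $L_{\tau_k}$ has a finite limit on $\Omega_*$. Let $s_t^2=\mathbb E_{t-1}[(v_t-u_t)^2]$. By (4) and (5), on $\{\tau_{k+1}=t\}$,
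$$\mathbb E[L_{\tau_{k+1}}\mid\mathcal H_k]=L_{\tau_k}\mathbb E_{t-1}[b_t^2]=(1+s_t^2/u_t^2)L_{\tau_k}.$$
The left side vanishes on $\{\tau_{k+1}=\infty\}$. By (P2), $\sum_ts_t^2<\infty$ almost surely on $\Omega_*$. So the terms $s_t^2/u_t^2$ are summable over the surviving times, and Theorem 1 gives the claim.

*Part 2).* We first construct a countable family of solutions such that, almost surely outside $\Omega_*$, at least one of them has no finite limit.

Let $K\subseteq\{1,2,\dots\}$ be a random set with $\{t\in K\}\in\mathcal F_{t-1}$ for all $t$. Define
$$X^K_t=\mathbb 1\{\text{no ancestor of }t\text{ lies in }K\}.$$
This variable is $\mathcal F_{t-1}$-measurable, and $X^K_t\le X^K_{\pi(t)}$. So $X^K$ satisfies (2) with $\beta=Y=Z=0$. Our family consists of $L$ and the processes $X^K$ for the following sets:

- (i) $K=\{s\}$, for each $s\ge1$;
- (ii) the set of the first, third, fifth, … children of $s$, for each $s\ge0$;
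- (iii) $K_n=\{T_j:j\ge n,\ T_j<\infty\}$, for each $n\ge1$, where $T_j=\inf\{t\ge j:u_t\le2^{-j}\}$.

The complement of $\Omega_*$ is covered by three cases.

*Case A: there is a last surviving time $s$.* If $s$ has infinitely many children, the corresponding process of type (ii) alternates between $0$ and $1$ along them. Otherwise, some child $c$ of $s$ has infinitely many descendants. Since $c$ does not survive, infinitely many times are not its descendants. Hence $X^{\{c\}}$ has no limit.

*Case B: infinitely many times survive and $\liminf_tu_t=0$.* In this case all $T_j$ are finite. Since $\{T_j=t\}\in\mathcal F_{t-1}$,
$$\mathbb P(T_j\text{ is finite and survives})=\sum_t\mathbb E[\mathbb 1\{T_j=t\}u_t]\le2^{-j}.$$
By the Borel–Cantelli lemma, almost surely some $K_n$ contains no surviving time. The process $X^{K_n}$ then equals $1$ at all surviving times and $0$ on the infinite set $K_n$.

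*Case C: $\liminf_tu_t>0$ and $\sum_t(v_t-u_t)^2=\infty$.* Consider the part of this event on which $L_t$ has a finite limit. We show that it is a null set. By Lemma 2, all $\tau_k$ are finite there and $\pi(t)\to\infty$. By (7), the limit of $L_t$ is positive, and it equals $1/R_\infty$ with $0<R_\infty<\infty$. Therefore $b_t=L_t/L_{\pi(t)}\to1$, and so $\liminf_tv_t>0$. Moreover,
$$b_{\tau_{k+1}}-1=(R_k-R_{k+1})/R_{k+1},$$
so (7) and (P3) give $\sum_{k\ge1}(b_{\tau_k}-1)^2<\infty$. Part 3) of Lemma 2 then gives $\sum_t(b_t-1)^2<\infty$. Since $|v_t-u_t|\le|b_t-1|$, this is a contradiction.

Finally, enumerate the $\{0,1\}$-valued members of the family as $X^{(1)},X^{(2)},\dots$. For coefficients $c_j\in[0,1]$, the process
$$X^*_t=c_0L_t+\sum_{j\ge1}2^{-j}c_jX^{(j)}_t$$
satisfies (2) with $\beta=Y=Z=0$. It is integrable because $\mathbb E[L_{t+1}]\le\sum_{s\le t}\mathbb E[L_s]$.

Fix an $\omega$ at which some member of the family has no finite limit, and fix the coefficients of all the other members. At most one value of the remaining coefficient makes $X^*(\omega)$ converge to a finite limit, as subtracting two such sequences shows. Thus, if the $c_j$ are drawn independently and uniformly, $X^*(\omega)$ diverges for almost every draw. By Fubini's theorem, some deterministic choice of the $c_j$ works for almost every $\omega\notin\Omega_*$. ∎

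**Remark 2** If $d_t\equiv0$, then $u_t=v_t=1$ and we recover Theorem 1. For any deterministic delays, $u_t=v_t=\mathbb 1_{S_t}$, so $\Omega_*$ is null unless $d_t=0$ eventually. In particular, the convergence asserted for a constant delay $D\ge1$ at the end of [2, Sec. IV-B] does not hold. Any non-constant, non-negative sequence of period $D+1$ is a counterexample. Random delays, by contrast, can preserve convergence without ever vanishing, as we show next.

## IV. SOME APPLICATIONS

### A. Independent delays

Let the $d_t$ be independent with common law $a_d=\mathbb P(d_t=d)$. Define the set of lags and the mean lag by
$$\Lambda=\{d+1:a_d>0\},\qquad m=1+\mathbb E[d_0].$$
Consider the assumption

**(I)** $m<\infty$ and $\gcd\Lambda=1$.

If (I) fails, then almost surely only time $0$ survives, so $\mathbb P(\Omega_*)=0$. Indeed, if $m=\infty$, the second Borel–Cantelli lemma gives $\pi(t)=0$ infinitely often. If $\gcd\Lambda=g>1$, all non-zero ancestors of $n$ are congruent to $n$ modulo $g$.

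Under (I), we need the conditional survival probabilities; for the structure of the tree itself, compare [8]. Fix $t\ge1$ and let $\chi_n=\mathbb 1\{t\preceq n\}$, with $\chi_n=0$ for all integers $n<t$. Then $\chi_t=1$ and $\chi_{n+1}=\chi_{n-d_n}$ for $n\ge t$. In particular, $\mathbb 1_{S_t}$ is a function of $(d_t,d_{t+1},\dots)$, and this function does not depend on $t$. We use the tail-weighted sum familiar from renewal theory,
$$U_n=\sum_{k\ge0}\mathbb P(d_0\ge k)\,\chi_{n-k},\qquad n\ge t.$$

**Lemma 3** *Under (I), $\mathbb P(S_t\mid d_t,\dots,d_{n-1})=U_n/m$ for $n\ge t$. In particular, $\mathbb P(S_t)=1/m$.*

PROOF We have $U_t=1$, $0\le U_n\le m$, and
$$U_{n+1}-U_n=\chi_{n+1}-\sum_da_d\chi_{n-d}. \tag{9}$$
So $U_n$ is a bounded martingale with respect to $\sigma(d_t,\dots,d_{n-1})$. Because $\chi$ is $\{0,1\}$-valued,
$$\sum_da_d|\chi_{n+1}-\chi_{n-d}|=|U_{n+1}-U_n|\to0\quad\text{almost surely}.$$
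Thus every element of $\Lambda$ is an eventual period of $\chi$. Some finite subset of $\Lambda$ has greatest common divisor one, so $\chi$ is eventually constant, with value $\mathbb 1_{S_t}$. Hence $U_n\to m\mathbb 1_{S_t}$, and $U_n$ is the conditional expectation of this limit. ∎

If each $d_t$ is independent of $\mathcal G_t$, Lemma 3 gives $u_t=v_t=1/m$. So for delays drawn afresh after $X_t$ has been produced, Theorem 1 remains true if and only if (I) holds.

The answer changes when $X_t$ may be correlated with the delays. We say that the delays have *notice* $\ell\ge0$ if $\mathcal G_t=\mathcal F_t$, the variables $d_0,\dots,d_{t+\ell}$ are $\mathcal F_t$-measurable, and $d_{t+\ell+1}$ is independent of $\mathcal F_t$, for all $t$.

**Proposition 1** *Suppose the delays are independent and identically distributed, have notice $\ell$, and satisfy $a_0<1$. Then $\mathbb P(\Omega_*)=1$ if all of the following hold, and $\mathbb P(\Omega_*)=0$ otherwise:*

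1) *assumption (I);*
2) *$\ell+1<\sup\Lambda$;*
3) *$\ell+1$ is not a sum of elements of $\Lambda$, with repetitions allowed.*

PROOF We may assume (I). Since $a_0<1$, the set $\Lambda$ then has at least two elements. By Lemma 3,
$$u_t=U_{t+\ell}/m,\qquad v_t=U_{t+\ell+1}/m. \tag{10}$$
The pair $(u_t,v_t)$ is a fixed function of $(d_t,\dots,d_{t+\ell})$. So $\mathbb P(\Omega_*)=0$ whenever $\mathbb P(u_t=0)>0$ or $\mathbb P(v_t\ne u_t)>0$. There are four cases.

Suppose 2) and 3) hold. Then $\chi_{t+\ell+1}=0$ almost surely. The increment (9) at $n=t+\ell$ is non-positive with mean zero, so it vanishes. Thus $v_t=u_t\ge\mathbb P(d_0\ge\ell)/m>0$, and $\mathbb P(\Omega_*)=1$.

Suppose 2) holds and 3) fails. Then $\chi_{t+\ell+1}=1$ with positive probability. On that event, the same increment is at least $\mathbb P(d_0>\ell)>0$.

Suppose $\sup\Lambda=\ell+1$. The event $d_t=\dots=d_{t+\ell}=\ell$ has positive probability, and on it the increment equals $1-a_\ell>0$.

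Suppose $\sup\Lambda<\ell+1$. The event $\{d_{t+j}\ne j\text{ for }0\le j<\ell\}$ lies in $\mathcal F_{t-1}$ and has positive probability. On it, $t$ has no child, so $u_t=0$. ∎

For $\ell=0$, the criterion reduces to (I) together with $a_0=0$. So among the laws satisfying (I), convergence is preserved exactly when the delay is *always zero or never zero*. In the remaining case, Theorem 2 gives the exact worst-case growth rate.

**Proposition 2** *Suppose the delays are independent and identically distributed with notice $0$, $m<\infty$, and $0<a_0<1$. Then, almost surely,*
$$\frac1t\log L_t\to\kappa:=\frac{a_0(2-a_0)\log(2-a_0)+(1-a_0)^2\log(1-a_0)}{m}>0 .$$
*For every solution of (2), $X_t/L_t$ has a finite limit almost surely on $\Omega_0$.*

PROOF Since $1\in\Lambda$, assumption (I) holds. By (10),
$$u_t=1/m,\qquad b_t=1-a_0+\mathbb 1\{d_t=0\}. \tag{11}$$
Thus $v_t\ge(1-a_0)/m$, so $\mathbb P(\Omega_v)=1$. The last assertion follows from Theorem 2.

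Next, $\log L_{\tau_k}=\sum_{s=1}^{\tau_k}\mathbb 1_{S_s}\log b_s$. The summands form a bounded stationary ergodic sequence, so
$$\tau_k^{-1}\log L_{\tau_k}\to\mathbb E[\mathbb 1_{S_1}\log b_1]=\mathbb E[b_1\log b_1]/m=\kappa .$$
Lemma 2 extends this limit to all times. Since $b_1$ is non-constant with mean one, Jensen's inequality gives $\kappa>0$. ∎

*1) Example 1:* With notice $0$ and delays uniform on $\{0,1\}$, there is a non-negative delayed martingale that grows like $(27/16)^{t/6+o(t)}$. If every delay is increased by one, Theorem 1 holds again.

*2) Example 2:* Suppose the delay takes exactly the values $1$ and $4$, so that $\Lambda=\{2,5\}$. Theorem 1 remains true with notice $0$ or $2$. It fails with notice $1$ and with every notice $\ell\ge3$.

*3) Example 3:* Let the delays be uniform on $\{1,2\}$. At time $t$, a forecast of $d_{t+1}$ is issued. It is correct with probability $\frac12+\varepsilon_t$ and otherwise names the other value. The errors are independent of each other and of the delays. Let $\mathcal G_t=\mathcal F_t$ be generated by the delays and forecasts up to time $t$. Since $U_{t+2}=\frac12+\mathbb 1\{d_{t+1}=1\}$, we get $u_t=\frac25$ and $v_t=\frac25(1\pm\varepsilon_t)$. Hence Theorem 1 remains true if and only if $\sum_t\varepsilon_t^2<\infty$.

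### B. Markov delays

Let $\mathcal G_t=\mathcal F_t$. Suppose the delays take values in a finite set $\mathcal D$, and
$$\mathbb P(d_{t+1}=j\mid\mathcal F_t)=Q(d_t,j),$$
where $Q(i,j)>0$ for all $i,j\in\mathcal D$. Let $Q^j$ denote the $j$-th matrix power, with $Q^0=I$.

**Proposition 3** *For these delays, $\mathbb P(\Omega_*)=1$ if $\gcd\{d+1:d\in\mathcal D\}=1$ and*
$$\sum_{j\in\mathcal D}Q^j(i,j)=1\quad\text{for every }i\in\mathcal D. \tag{12}$$
*Otherwise $\mathbb P(\Omega_*)=0$.*

The sum in (12) is the expected number of children of $t$ given $d_t=i$.

PROOF If the greatest common divisor exceeds one, only time $0$ survives, as before. Assume that it equals one, and let $D=\max\mathcal D$.

Lemma 3, applied to the uniform law on $\mathcal D$, shows that $t$ survives for some sequence of delays in $\mathcal D$. So some finite word $(d_t,\dots,d_{n-1})$ makes $t$ an ancestor of all of $n-D,\dots,n$. This forces $S_t$, whatever the later delays are. Since $Q$ is positive, $u_t$ is bounded below by a positive constant.

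Let $f(i)=\mathbb P(S_t\mid d_t=i)$, which does not depend on $t\ge1$. Then $v_t=f(d_t)$ and $u_t=(Qf)(d_{t-1})$. Every transition occurs infinitely often. So $\mathbb P(\Omega_*)=1$ if $f$ is constant, and $\mathbb P(\Omega_*)=0$ otherwise.

By Lemma 2, infinitely many times survive. A surviving time therefore has exactly one surviving child, and any other time has none. That is,
$$\mathbb 1_{S_t}=\sum_{j\in\mathcal D}\mathbb 1\{d_{t+j}=j\}\,\mathbb 1_{S_{t+j+1}}.$$
Conditioning the $j$-th term first on $\mathcal F_{t+j}$ and then on $\mathcal F_t$ gives $f=NQf$, where $N(i,j)=Q^j(i,j)$.

If $f$ is constant, it is positive, and (12) follows. Conversely, (12) makes $NQ$ a stochastic matrix with positive entries. Then $f=NQf$ forces $f$ to be constant. ∎

For $\mathcal D=\{1,2\}$, condition (12) is equivalent to $Q^2=Q$, that is, to $Q$ having equal rows. In this case any serial correlation destroys the convergence guarantee. For $\mathcal D=\{1,2,3\}$, some correlated chains are admissible. One example is
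$$Q=\frac1{12}\begin{bmatrix}4&6&2\\4&3&5\\4&3&5\end{bmatrix},$$
for which $Q(i,1)$ and all entries of $Q^2$ and $Q^3$ equal $1/3$.

### C. Temporal difference learning with stale overwrites

Let $H:\mathbb R^p\to\mathbb R^p$ be a measurable map with $\|H\theta-\theta^*\|\le\gamma\|\theta-\theta^*\|$ for all $\theta$, where $\gamma<1$ and the norm is Euclidean. In [2, Sec. IV-C], only the evaluation of $H$ is delayed. Here we consider a processor that reads an iterate, computes a complete update, and later overwrites the shared value:
$$\theta_{t+1}=(1-\alpha_t)\theta_{t-d_t}+\alpha_t\big[H\theta_{t-d_t}+\xi_{t+1}\big]. \tag{13}$$
The initial point is deterministic, and $\theta_s=\theta_0$ for $s<0$. We assume:

**(N)** $\xi_{t+1}$ is $\mathcal G_{t+1}$-measurable, $\mathbb E_t[\xi_{t+1}]=0$, and $\mathbb E_t[\|\xi_{t+1}\|^2]\le\sigma^2$.

**(R)** The $\alpha_t\in[0,1]$ are deterministic, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

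**Proposition 4** *Suppose (R) holds.*

1) *For any adapted delays and any noise satisfying (N), $\theta_t\to\theta^*$ almost surely on $\Omega_*$.*
2) *Let the delays be as in Proposition 2. Take $p=1$, $H\equiv0$, and $\xi_t=\mathbb 1\{d_t=0\}-a_0$. Then (N) holds and $\theta^*=0$, but $\theta_t\to a_0(1-a_0)$ almost surely.*

PROOF For 1), let $X_t=\|\theta_t-\theta^*\|^2$ and $\bar\gamma=1-\gamma$. By (13) and (N),
$$\mathbb E_t[X_{t+1}]\le(1-\bar\gamma\alpha_t)^2X_{t-d_t}+\alpha_t^2\sigma^2\le X_{t-d_t}+\alpha_t^2\sigma^2-\bar\gamma\alpha_tX_{t-d_t}.$$
By Theorem 3, almost surely on $\Omega_*$, the process $X_t$ converges and $\sum_t\alpha_tX_{t-d_t}<\infty$. By Lemma 2, $t-d_t\to\infty$ on $\Omega_*$. Since $\sum_t\alpha_t=\infty$, the limit is zero.

For 2), the noise is bounded and centered, and $\xi_{t+1}$ is independent of $\mathcal F_t$, so (N) holds. Let $c=a_0(1-a_0)$. By (11), $\xi_t=b_t-1$. Lemma 1 therefore gives
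$$\mathbb E[\xi_{\tau_{k+1}}\mid\mathcal H_k]=\mathbb E[b_1^2]-1=c .$$
Define $e_k=\theta_{\tau_k}-c$ and $\hat\alpha_k=\alpha_{\tau_{k+1}-1}$. Then $e_{k+1}=(1-\hat\alpha_k)e_k+\hat\alpha_k(\xi_{\tau_{k+1}}-c)$. The noise has conditional variance at most one, so
$$\mathbb E[e_{k+1}^2\mid\mathcal H_k]\le e_k^2+\hat\alpha_k^2-\hat\alpha_ke_k^2 .$$
We have $\sum_k\hat\alpha_k^2<\infty$. Since $\mathbb P(\Omega_v)=1$, part 3) of Lemma 2 gives $\sum_k\hat\alpha_k=\infty$. Theorem 1 now yields $e_k\to0$, and part 2) of Lemma 2 yields $\theta_t\to c$. ∎

## V. CONCLUSION

For an arbitrary adapted delay process, we have found the largest event, up to null sets, on which the Robbins–Siegmund theorem holds for all delayed almost supermartingales. The event is determined by the conditional probabilities that a given time is an ancestor of all sufficiently late times. For identically distributed independent delays with fixed notice, and for finite Markov delays with positive transitions, it reduces to explicit conditions on the delay law. These cases show that bounded, independent delays and conditionally unbiased noise do not suffice for convergence to the correct limit. The noise can still be biased along the times that survive.
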